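# How Fast Can a Sunflower Policy Class Be Learned?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In agnostic reinforcement learning (RL), a learner interacts with an arbitrary MDP of horizon $H$ and competes with the best member of a policy class $\Pi$. Jia, Li, Rakhlin, Sekhari and Srebro (2023) proved that a $(K,D)$-sunflower class with spanning capacity $\mathfrak C$ can be learned to accuracy $\varepsilon$ from $\widetilde O\big((\varepsilon^{-2}+HD^6\mathfrak C\varepsilon^{-4})K^2\log|\Pi|\big)$ online episodes. We reduce this to $\widetilde O\big(K\Gamma(D+\log|\Pi|)/\varepsilon^2\big)$, where the *petal mass* $\Gamma$ is at most $1+H\mathfrak C$. We also obtain regret $\widetilde O\big(\sqrt{KH\mathfrak C(D+\log|\Pi|)T}\big)$ over $T$ episodes. When the parameters are polynomially related and $D\le\log|\Pi|$, a lower bound shows that both guarantees are optimal up to subpolynomial factors. A second lower bound shows that proper learners cannot avoid the term $K\Gamma D/\varepsilon^2$.

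## 1 Introduction

Most guarantees for RL in large state spaces assume that the learner can represent the dynamics or the value function. Agnostic RL makes no such assumption. The learner receives only a policy class $\Pi$ and must find $\widehat\pi$ with
$$V^{\widehat\pi}\ge\max_{\pi\in\Pi}V^\pi-\varepsilon .\tag{1}$$

Jia et al. (2023) showed that the spanning capacity $\mathfrak C(\Pi)$ governs this problem when a generative model is available, but does not give polynomial sample complexity online. Their main positive result is the algorithm POPLER. It learns any class that is also a $(K,D)$-sunflower from
$$\widetilde O\left(\Big(\frac1{\varepsilon^2}+\frac{HD^6\,\mathfrak C(\Pi)}{\varepsilon^4}\Big)K^2\log\frac{|\Pi|}{\delta}\right)\tag{2}$$
episodes. They left open how far (2) can be sharpened, and how to minimize regret.

Li et al. (2026) have since determined the logarithm of the worst-case sample complexity under a capacity bound alone, up to constant factors. That complexity is quasipolynomial at polynomial capacity. They also showed that a small sunflower is not necessary for efficient learning. These results do not determine the polynomial rate for sunflowers, so we ask:

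> *What are the optimal sample complexity and regret for a sunflower policy class?*

Our contributions are as follows.

- We isolate the quantity through which the dynamics enter the problem. This *petal mass* $\Gamma$ is at most $1+H\mathfrak C(\Pi)$ in every MDP (Section 3).
- We show that $KH\mathfrak C(\Pi)\log|\Pi|/\varepsilon^2$ episodes are necessary, up to subpolynomial factors. Proper learners also need $K\Gamma D/\varepsilon^2$ episodes (Section 4).
- We give an algorithm, REFILL, that evaluates every policy in $\Pi$ from $\widetilde O\big(K\Gamma(D+\log(|\Pi|/\delta))/\varepsilon^2\big)$ episodes. Compared with (2), $\varepsilon^{-4}$ becomes $\varepsilon^{-2}$, $K^2$ becomes $K$, and $D^6\log|\Pi|$ becomes $D+\log|\Pi|$. There is no burn-in term (Section 5).
- REFILL rarely departs from the policies of $\Pi$. This yields $\sqrt T$ regret, whereas exploring with POPLER and then committing gives $T^{4/5}$ (Section 5).

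## 2 Setup and Motivation

### 2.1 RL Preliminaries

**Markov decision processes.** An MDP has a finite layered state space $\mathcal S=\mathcal S_1\cup\dots\cup\mathcal S_H$, a finite action set, an initial distribution and a transition kernel $P$. Given the state and action, the reward is drawn independently of the next state. Rewards are nonnegative and sum to at most $1$ in every episode.

We add a start state $s_\top$ at layer $0$ and an end state $s_\bot$ at layer $H+1$. The only action at $s_\top$ earns nothing and draws the initial state.

**Policies.** The class $\Pi$ is a finite set of deterministic Markov policies. We write $V^\pi(s)$ for the value of $\pi$ from $s$, and $V^\pi=V^\pi(s_\top)$. We write $d^\pi(s)$ for the probability that $\pi$ visits $s$, and $\mathsf{hit}^\pi(B)$ for the probability that it visits a set $B$.

**Interaction.** In episode $t$ the learner runs a policy $\widetilde\pi_t$ from $s_\top$ and observes the trajectory. This policy may be randomized and history-dependent.

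### 2.2 Agnostic PAC RL and Regret

A policy satisfying (1) is *$\varepsilon$-optimal*. A learner is *proper* if it returns a member of $\Pi$. The regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big(\max_{\pi\in\Pi}V^\pi-V^{\widetilde\pi_t}\Big).$$
In our bounds, $\widetilde O$ hides powers of $\log(D+2)$, $\log(1/\varepsilon)$ and $\log T$. The next two definitions are due to Jia et al. (2023).

**Definition 1 (Spanning capacity).** $\mathfrak C(\Pi)$ is the maximum, over deterministic MDPs and layers, of the number of state-action pairs in that layer visited by members of $\Pi$.

**Definition 2 (Sunflower).** $\Pi$ is a $(K,D)$-sunflower if there are $K$ deterministic Markov *core* policies, and sets $\mathcal S_\pi\subseteq\mathcal S$ of at most $D$ *petal states*, with the following property. Whenever $(s_h,a_h,\dots,s_{h'},a_{h'})$ agrees with $\pi\in\Pi$ and $s_{h+1},\dots,s_{h'}\notin\mathcal S_\pi$, it also agrees with some core policy.

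As with POPLER, the learner is given the core and the petal sets.

## 3 Petal Mass

Write $\mathcal S_\pi^+=\mathcal S_\pi\cup\{s_\top\}$.

**Definition 3 (Petal mass).** For a given MDP, let $d^{\max}(s)=\max\{d^\pi(s):\pi\in\Pi,\ s\in\mathcal S_\pi^+\}$, where an empty maximum is $0$. The petal mass is $\Gamma=\sum_s d^{\max}(s)$.

**Lemma 1.** In every MDP, $1\le\Gamma\le1+H\mathfrak C(\Pi)$.

This follows from the relation between coverability (Xie et al., 2023) and spanning capacity (Jia et al., 2023, Lemma 1). We include the short argument, which also appears in Li et al. (2026).

*Proof.* The start state contributes $1$. Form a random deterministic MDP by sampling one successor independently for every state-action pair. Each $\pi$ visits $s$ in it with probability $d^\pi(s)$. Hence the sum of $d^{\max}$ over a layer is at most the expected number of states that $\Pi$ visits in that layer, which is at most $\mathfrak C(\Pi)$. ∎

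The petal mass can be much smaller than this bound.

- **No petals.** If $D=0$, then $\Gamma=1$.
- **Common petals.** If all policies have the same petal set, then $\Gamma\le D+1$. This covers the 1-active class of Jia et al., which is an $(H+1,H)$-sunflower with $2^H$ policies and capacity $\Theta(H)$.

## 4 Lower Bounds: The Parameters Multiply

Both lower bounds concern parameters that are polynomially related through a common scale $n$.

**Theorem 1 (Lower bound for sunflowers).** Fix $\gamma\in(0,1)$ and a sufficiently large integer $n$. Let the integers $K,H,C,L$ and the number $1/\varepsilon$ lie in $[n^\gamma,n]$, and set
$$T=\big\lfloor n^{-\gamma}\,KHCL/\varepsilon^2\big\rfloor .$$
There is a $(K,\lfloor\log_2n\rfloor+4)$-sunflower $\Pi$ with binary actions, horizon $H$, $\mathfrak C(\Pi)\le C$ and $\ln|\Pi|\le L$ for which the following hold.

(a) Every algorithm using $T$ episodes fails, on some MDP and with probability at least $1/2$, to return an $\varepsilon$-optimal policy. This holds even if the output may be randomized and history-dependent.

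(b) Every algorithm has $\mathrm{Reg}(T)\ge n^{-\gamma}\sqrt{KHCLT}$ on some MDP with probability at least $1/2$.

**Theorem 2 (The number of petals matters).** Fix $\gamma\in(0,1)$ and a sufficiently large $n$. Let the integers $K,D,\bar\Gamma$ and the number $1/\varepsilon$ lie in $[n^\gamma,n]$. There is a $(K,D)$-sunflower with $H=O(\log n)$ and $\log|\Pi|=O(\log^2n)$ with the following property. Every proper learner using at most $n^{-\gamma}K\bar\Gamma D/\varepsilon^2$ episodes fails to return an $\varepsilon$-optimal policy with probability at least $1/2$, on some MDP with $\Gamma\le\bar\Gamma$.

**Proof sketch for Theorem 1.** An episode chooses one of about $H$ exits from a corridor, then one of about $C$ leaves of a tree, then one of about $K$ keys to a random combination lock. The locks add only a polylogarithmic factor to the capacity. A single correct choice yields a noisy parity example on $L$ bits, and about $L/\varepsilon^2$ such examples are needed to tell them from noise. Appendix B proves both theorems.

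## 5 Near-Optimal Agnostic Learning in Online RL

**Theorem 3 (Sample complexity).** Let $\Pi$ be a $(K,D)$-sunflower, let $\varepsilon,\delta\in(0,1/2]$, and put $J=\lceil\log_2(20(D+1)/\varepsilon)\rceil$. In any MDP, with probability at least $1-\delta$, REFILL stops after
$$O\left(\frac{K\Gamma J^3}{\varepsilon^2}\Big((D+1)J+\log\frac{|\Pi|}\delta\Big)\right)\ \le\ \widetilde O\left(\frac{KH\mathfrak C(\Pi)}{\varepsilon^2}\Big(D+\log\frac{|\Pi|}\delta\Big)\right)$$
episodes and returns estimates with $|\widehat V^\pi-V^\pi|\le\varepsilon$ for all $\pi\in\Pi$. In particular, a maximizer of $\widehat V^\pi$ is $2\varepsilon$-optimal. The algorithm does not need to know $\Gamma$.

**Theorem 4 (Regret).** Let $\Pi$ be a $(K,D)$-sunflower and $\delta\in(0,1/2]$. There is an algorithm that, given $T$ and any bound $\bar\Gamma\ge\Gamma$, satisfies with probability at least $1-\delta$
$$\mathrm{Reg}(T)\le\widetilde O\Big(\sqrt{K\bar\Gamma\,\big(D+\log(|\Pi|/\delta)\big)\,T}\Big).$$
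One may always take $\bar\Gamma=1+H\mathfrak C(\Pi)$.

The proofs are in Appendix C. We note three consequences.

- Up to logarithms, the first bound of Theorem 3 is never worse than (2). For the 1-active class it replaces $H^{11}/\varepsilon^4$ by $H^3/\varepsilon^2$.
- Suppose $K,H,C,L,1/\varepsilon$ are fixed positive powers of $n$, and $\log_2n+4\le D\le L$. Consider all $(K,D)$-sunflowers with $\mathfrak C(\Pi)\le C$ and $\ln|\Pi|\le L$. At constant confidence, their worst-case sample complexity is $n^{\pm o(1)}KHCL/\varepsilon^2$. The tabular, $\ell$-ton, 1-active and all-active classes of Jia et al. all have $D=O(\log|\Pi|)$.
- By Lemma 1 and Theorems 1 and 2, neither term of $K\Gamma(D+\log|\Pi|)/\varepsilon^2$ in Theorem 3 can be improved by a polynomial factor.

### 5.1 Algorithm and Proof Ideas

Like POPLER, REFILL views each policy as a Markov chain on its own petal states. An *occupancy phase* estimates the visit probabilities of this chain up to constant factors. An *evaluation phase* then runs only members of $\Pi$ and estimates all values.

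The parameters are $J$ from Theorem 3 and
$$u=\frac{\varepsilon}{320J},\qquad G=\Big\lceil\frac{D+1}u\Big\rceil,\qquad Z=(2G+2)^{D+1},\qquad \Lambda=\ln\frac{8JZ|\Pi|}\delta,$$
$$m=\lceil\Lambda/u\rceil,\qquad \eta_j=2^{J-j}\frac{\varepsilon}{20},\qquad \alpha_j=\frac u{m\eta_j}\qquad(0\le j\le J).$$
Thus $\eta_0\ge D+1$, $\eta_J=16uJ$ and $\alpha_j\le1/m$.

**Key tool: segments and probes.** Let $s\in\mathcal S_\pi^+$. A *$\pi$-segment from $s$* is a state-action path that starts at $s$, takes the actions of $\pi$, and ends on first arriving at a later state of $\mathcal S_\pi\cup\{s_\bot\}$. It contains no action at its last state $\mathrm{end}(\sigma)$.

Let $\Sigma_\pi(s)$ be the set of these paths. Let $p(\sigma)$ be the product of the transition probabilities along $\sigma$, so that $p$ sums to $1$ over $\Sigma_\pi(s)$. By Definition 2, some core policy takes all the actions of $\sigma$. Let $k(\sigma)$ be the least index of such a policy.

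A *probe at $s$* draws $k$ uniformly from $[K]$ and runs the $k$-th core policy from $s$ to $s_\bot$. We say that $\pi$ *accepts* the probe with segment $\sigma\in\Sigma_\pi(s)$ if $\sigma$ is a prefix of the probe's path and $k=k(\sigma)$. At most one $\sigma$ qualifies, and
$$\mathbb P[\pi\text{ accepts with segment }\sigma]=p(\sigma)/K.\tag{3}$$
So $\pi$ accepts with probability exactly $1/K$, and an accepted segment is an exact sample from its chain.

#### Occupancy Phase

The algorithm keeps a list $\mathcal D_s$ of probes at every state. All lists start empty.

> **Replay$(\pi)$.** Put $m$ numbered tokens on $s_\top$ and process $\mathcal S_\pi^+$ in order of layer. Suppose $N$ tokens are at $s$. If $\pi$ accepts at least $N$ probes of $\mathcal D_s$, move the $i$-th of these tokens to the end of the $i$-th accepted segment. Otherwise call $s$ *blocked* and leave all $N$ tokens there. Let $X_\pi$ be the set of blocked states.
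>
> **Main loop.** While Replay$(\pi)$ leaves more than $5um$ tokens on $X_\pi$ for some $\pi$, run one episode of such a $\pi$. At its first visit to a state $s\in X_\pi$, if there is one, switch to a probe and append the probe to $\mathcal D_s$.

Replay uses no episodes and does not change the lists. When the loop ends, let $x^\pi(s)$ be the fraction of tokens in Replay$(\pi)$ that visit $s$. Let $\widehat{\mathsf{hit}}{}^\pi(B)$ be the fraction that visit $B$.

Some of the estimates $x^\pi(s)$ may be poor. The analysis shows that $\pi$ is unlikely to visit *any* poorly estimated state. This avoids the per-state accuracy of order $\varepsilon/D$ that POPLER requires.

#### Evaluation Phase

Each $\pi$ has an *active set* $A_\pi$, initially $\{s\in\mathcal S_\pi^+:x^\pi(s)>0\}$. Each segment $\sigma\in\Sigma_\pi(s)$ from an active state has a *budget* $b^\pi(\sigma)$, initially $x^\pi(s)$.

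The algorithm stores weighted *records* at each pair $(\pi,s)$. The *observed deficit* $\widehat\Delta^\pi(s)$ is $x^\pi(s)$ minus the total weight of these records.

> For each level $j=1,\dots,J$, mark every policy *pending*, set $z^\pi=0$ for all $\pi$, and repeat:
>
> 1. For each pending $\pi$, look for $B\subseteq A_\pi$ with $\widehat{\mathsf{hit}}{}^\pi(B)\le5u$ and $\sum_{s\in A_\pi\setminus B}\widehat\Delta^\pi(s)\le\eta_j$. If there is one, remove it from $A_\pi$ and unmark $\pi$. End the level if no policy is pending.
> 2. Draw a pending $\pi'$ with probability proportional to $\exp(-mz^{\pi'}/3)$ and run it for one episode.
> 3. For each pending $\pi$, each visited $s\in A_\pi$, and each $\sigma\in\Sigma_\pi(s)$ that agrees with $\pi'$, set $c=\alpha_jb^\pi(\sigma)/x^\pi(s)$ and subtract $c$ from $b^\pi(\sigma)$. If $\sigma$ actually occurred, with total reward $r$, store the record $(c,r,\mathrm{end}(\sigma))$ at $(\pi,s)$ and add $c$ to $z^\pi$.
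>
> Finally, set $\widehat V^\pi(s)=0$ for $s\notin A_\pi$. For $s\in A_\pi$, in decreasing order of layer, let $\widehat V^\pi(s)$ be
> $$\min\Big\{1,\ \frac1{x^\pi(s)}\sum_{(c,r,s')\text{ at }(\pi,s)}c\,\big(r+\widehat V^\pi(s')\big)\Big\}$$
> rounded down to a multiple of $1/G$. Return $\widehat V^\pi=\widehat V^\pi(s_\top)$.

Since $\alpha_j\le1/m\le x^\pi(s)$ on active states, we always have $0\le b^\pi(\sigma)\le x^\pi(s)$ and $0\le c\le\alpha_j$.

A segment is charged whenever it could have occurred, whether or not it did. Its weight is therefore fixed before the outcome is seen. From one level to the next the weights double and the remaining deficit halves, so the variance bound is the same at every level.

The random choice in step 2 is needed because different policies cut the same path at different places. Of two such segments, one contains the other, and drawing $\pi'$ at random lets us exploit this by symmetry.

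## 6 Conclusion and Discussion

We have shown that sunflower classes admit an $\varepsilon^{-2}$ sample complexity and $\sqrt T$ regret. The exponents of $K$, $H$, $\mathfrak C(\Pi)$ and $\log|\Pi|$ are optimal when $D\le\log|\Pi|$. Three questions remain.

- *Subpolynomial factors.* Our lower bounds lose a factor $n^{o(1)}$ and assume polynomially related parameters. Some restriction is needed, since at capacity two the rate does not depend on $K$ or $H$ (Li et al., 2026, Theorem 1.2).
- *Many petals.* When $D\gg\log|\Pi|$, Theorem 2 gives tightness in terms of $\Gamma$ and for proper learners. We do not know the optimal rate in terms of $\mathfrak C(\Pi)$ in this range, or for improper learners.
- *Computation.* REFILL enumerates policies and subsets of petal states. We make no claim of computational efficiency.

## A Detailed Comparison to Related Works

**Agnostic online RL.** The reduction to a chain on petal states, and the split into an exploration phase and an evaluation phase, come from Jia et al. (2023).

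The Segment Cover algorithm of Li et al. (2026) also runs class members and joins segments from different episodes. It assigns each segment to the first matching policy, as our rule $k(\sigma)$ does. It needs no sunflower, and so applies to classes that Theorem 3 does not cover. Its general guarantee is quasipolynomial, and becomes polynomial under a pairwise overlap condition.

Krishnamurthy et al. (2025) show that bounded coverability alone does not suffice for proper deterministic learners, even with a simulator.

**Evaluating many policies.** Replay is a segment version of the trajectory synthesis of Wang et al. (2020), which Dann et al. (2023) also use. Replaying logged data by rejection is standard in contextual bandits (Li et al., 2011). Chen et al. (2025) first estimate occupancies up to constants and then evaluate. The three RL papers among these treat tabular MDPs.

**Other tools.** Lemma 4 combines two classical ideas: the last-exit decomposition, and an exponential moment bound in the style of Khasminskii's lemma. Step 2 of the evaluation phase uses exponential weights (Auer et al., 2002) as they are used for covering problems (Plotkin et al., 1995). Theorem 4 uses policy elimination (Dudík et al., 2011).

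**Lower bounds.** Locks with hidden labels appear in Sekhari et al. (2021) and Jia et al. (2023). Lemma 2 and the capacity count in Lemma 3 adapt the block-free matrix argument of Jia et al. Li et al. (2026) use stopping times and a tree to obtain about $H\mathfrak C$ arms. Our contribution is to combine these ingredients with a parity test so that all the factors multiply within one small sunflower.

## B Proofs for Section 4

Notation introduced in this appendix is local to it. Asymptotic notation refers to $n\to\infty$ with $\gamma$ fixed.

### B.1 Construction of the Policy Class

Let $\ell=1+\lceil2/\gamma\rceil$. Let $q$ be the largest power of two with $4q^{\ell-1}(\log_2n+2)\le K$. Then $q\le n^{\gamma/2}$ and $q^{\ell-1}=\Omega(K/\log n)$. Put
$$r=\log_2(2q^{\ell-1}),\qquad k=\lceil13\ell\log_2n\rceil+3,\qquad Q=2r^2\ell,\qquad C_0=(\ell+k)Q^\ell .$$
Note that $C_0=\mathrm{polylog}(n)$. Let $a$ be the largest integer with $2^{a+2}C_0\le C$. For large $n$ we have $2\le a\le\log_2n$.

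**Lemma 2.** There are sets $\Theta_j\subseteq[q^\ell]$, for $j\in[n^{13}]$, such that:

1. $|\Theta_j|\le2^r$ for every $j$;
2. each $\theta\in[q^\ell]$ lies in at least a $1/(2q)$ fraction of the sets;
3. any $\ell$ sets with distinct indices share fewer than $k$ elements.

*Proof.* Put each $\theta$ in each set independently with probability $1/q$. By Chernoff bounds, (1) fails with probability at most $n^{13}e^{-q^{\ell-1}/3}=o(1)$, and (2) fails with probability at most $q^\ell e^{-n^{13}/(8q)}=o(1)$. Property (3) fails with probability at most
$$n^{13\ell}\binom{q^\ell}kq^{-\ell k}\le \frac{n^{13\ell}}{k!}\le\frac14 .$$
So all three hold with positive probability. ∎

For each $j$, give the elements $\theta\in\Theta_j$ distinct keys $\mathrm{key}_j(\theta)\in\{0,1\}^r$. For $\theta\notin\Theta_j$, let $\mathrm{key}_j(\theta)=0^r$.

**States.** Every layer contains a *corridor* state and a *sink*. The layers are grouped into $I=\lfloor H/(a+r+2)\rfloor$ consecutive blocks. Any leftover layers contain no further states. A block consists of:

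- one layer with no further states, whose corridor state is called the *gate*;
- $a$ *address* layers, the $t$-th of which contains the strings in $\{0,1\}^{t-1}$;
- $r$ *lock* layers, each containing the states $(j,b)\in[n^{13}]\times\{0,1\}$;
- one *test* layer, containing the states $(j,b,z)$ with $z\in\{0,1\}^L$.

**Policies.** An *arm* is a triple $\iota=(i,w,\theta)\in[I]\times\{0,1\}^a\times[q^\ell]$. There are $N=I2^aq^\ell$ arms. For each arm and each $f\in\{0,1\}^L$, the policy $\pi_{\iota,f}$ plays, in block $i$:

- $1$ at the gate;
- the next bit of $w$ at each proper prefix of $w$;
- the $t$-th bit of $\mathrm{key}_j(\theta)$ at state $(j,b)$ of the $t$-th lock layer;
- $\langle f,z\rangle\bmod2$ at the test state $(j,b,z)$.

It plays $0$ at every other state. Let $\Pi$ be the class of these policies. For large $n$, $\ln|\Pi|\le\ln N+L\ln2\le L$.

**Lemma 3.** $\Pi$ is a $(K,a+4)$-sunflower, and $\mathfrak C(\Pi)\le C$.

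*Proof.* **Sunflower property.** Take as petals of $\pi_{\iota,f}$ the two states in the first layer of block $i$, the two states in the layer after that block (if it exists), and the $a$ proper prefixes of $w$ in block $i$.

Consider a partial trajectory of this policy with no petal after its first state. It lies entirely inside block $i$ or entirely outside it. Outside, all its actions are $0$. Inside, at most one of its gate and address actions is $1$.

Take as the core all open-loop policies that repeat one pattern in every block, with at most one $1$ in the first $a+1$ positions, and play $0$ in leftover layers. There are $(a+2)2^{r+1}\le K$ of them, and they cover both cases.

**Capacity.** Fix a deterministic MDP and a block. Each gate or address layer has at most $2^a+4\le2^{a+1}$ state-action pairs. So at most $2^{a+1}$ states of the first lock layer are reached. It suffices to show that, from any one of them, at most $C_0$ states are reached in each lock or test layer. This gives at most $2^{a+2}C_0\le C$ pairs per layer.

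In the lock layers, a policy either plays only zeros or acts according to its $\theta$. The *list* of a path is the sequence of distinct indices $j$ at which it has played $1$ so far.

Fix a list of length less than $\ell$. A path with this list has either played only zeros, or played its last $1$ at one of at most $2r(\ell-1)$ states and zeros afterwards. Hence at most $2r\ell$ states per layer occur with this list, and the list has at most $Q$ extensions by one index. It follows that at most $Q^t$ lists of length $t\le\ell$ occur. Lists shorter than $\ell$ therefore account for at most $\ell Q^\ell$ states per layer.

If a list begins with $j_1,\dots,j_\ell$, then $\theta\in\Theta_{j_1}\cap\dots\cap\Theta_{j_\ell}$. By Lemma 2(3), at most $kQ^\ell$ values of $\theta$ produce such a list, and each gives one path. The total is at most $C_0$. ∎

### B.2 Construction of the MDP Family

Let $\beta=4q\varepsilon$, which is $o(1)$. An MDP is specified by an arm $\iota=(i,w,\theta)$, a vector $f$ and a labeling $\phi$. For each index $j$ and each lock or test layer, $\phi$ declares one value of $b$ *good* and the other *bad*.

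- The episode starts in the corridor and stays there until it plays $1$ at a gate. It then moves to the empty address string.
- Each address action is appended to the string. After the last one, a lock $j$ is drawn uniformly. The episode enters the good state of this lock if the block is $i$ and the string is $w$. Otherwise it enters the bad state.
- In the $t$-th lock layer, a good state leads to the next good state of lock $j$ if the action is the $t$-th bit of $\mathrm{key}_j(\theta)$. All other cases lead to the next bad state. On entering the test layer, $z$ is drawn uniformly.
- At a test state, the reward is $1$ if the action equals a random bit $y$, and $0$ otherwise. If the state is good and $\theta\in\Theta_j$, then $y=\langle f,z\rangle\bmod 2$ with probability $1/2+\beta$. Otherwise $y$ is uniform. The episode then stays in the sink.

All other rewards are zero.

An episode *pulls* the arm $(i',w',\theta')$ if it enters block $i'$, spells $w'$, draws a lock $j$ with $\theta'\in\Theta_j$, and plays $\mathrm{key}_j(\theta')$. Because keys are distinct, an episode pulls at most one arm. The bit $y$ is biased exactly when $\iota$ is pulled.

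Every policy therefore has value at most $1/2+\beta\,\mathbb P[\text{pull }\iota]$. By Lemma 2(2), $\pi_{\iota,f}$ has value at least $1/2+2\varepsilon$. Hence
$$\text{every }\varepsilon\text{-optimal policy pulls }\iota\text{ with probability at least }1/(4q).\tag{4}$$

### B.3 Proof of Theorem 1

Let $s=\lfloor L/(8\beta^2)\rfloor$. Our choices give
$$Ns\ge\frac{KHCL}{q\,\varepsilon^2\,\mathrm{polylog}(n)} .$$
Since $q\le n^{\gamma/2}$, we have $T=o(Ns)$.

Run the algorithm for $T$ episodes, and then run its output for $4q$ more. Let $E_\iota$ be the event that $\iota$ is pulled at most $s$ times in the first $T$ episodes and never in the last $4q$.

**The null experiment.** Let $\mathbb P_0$ be the law in which every $b$, $z$ and $y$ is fresh and uniform. It does not depend on any arm. By Markov's inequality, the average over arms of $\mathbb P_0[E_\iota^c]$ is at most $T/(Ns)+4q/N=o(1)$. Fix an arm $\iota$ with $\mathbb P_0[E_\iota^c]=o(1)$.

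**Change of measure.** Let $\mathbb P_\iota$ be the law for this arm when $f$ and $\phi$ are uniformly random. There are at most $2n^6$ episodes, so some lock index repeats with probability $O(1/n)$. Until an index repeats, the observed labels $b$ are fresh uniform bits, whether the states are good or bad.

So, up to total variation $O(1/n)$, $\mathbb P_\iota$ is the null experiment with one change: the pairs $(z,y)$ at successive pulls of $\iota$ are read from a stream of noisy parity examples. Whether $E_\iota$ occurs depends on this stream only through its first $s$ entries.

Given $f$, one entry has density $1+2\beta(-1)^{y+\langle f,z\rangle}$ relative to the uniform law. The densities for $f$ and $f'$ have inner product $1+4\beta^2\mathbf 1\{f=f'\}$. The $\chi^2$-divergence of the first $s$ entries from uniform is thus at most
$$2^{-L}(1+4\beta^2)^s\le2^{-L}e^{L/2}=o(1).$$
It follows that $\mathbb P_\iota[E_\iota^c]=o(1)$.

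**Conclusion.** By (4), an $\varepsilon$-optimal output pulls $\iota$ in the last $4q$ episodes with probability at least $1-1/e$. So the algorithm succeeds with probability $o(1)$ under $\mathbb P_\iota$, and hence for some fixed $(f,\phi)$. This proves (a).

For (b), output the uniform mixture of $\widetilde\pi_1,\dots,\widetilde\pi_T$. It is $\varepsilon$-optimal whenever $\mathrm{Reg}(T)\le\varepsilon T$. By (a), on some MDP and with probability at least $1/2$,
$$\mathrm{Reg}(T)>\varepsilon T\ge n^{-\gamma}\sqrt{KHCLT}.\qquad∎$$

### B.4 Proof of Theorem 2

Let $r=\lceil2\log_2n\rceil$, and let $a$ be the largest integer with $1+12\varepsilon r2^a\le\bar\Gamma$. Put $k=\lfloor K/(a+r)\rfloor$ and $D'=\lfloor(D-a)/(2r)\rfloor$. The actions are $0,\dots,k-1$.

**MDPs.** There are $a$ address layers followed by $r$ stages, and each layer also has a sink. With probability $4\varepsilon$ the episode starts at the empty string. Otherwise it stays in the sink.

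An address action appends $0$ if it is zero and $1$ otherwise. After spelling $w\in\{0,1\}^a$, the episode moves to $(w,c,0)$ with a uniform *context* $c\in[D']$. At stage $t$ and state $(w,c,z)$, action $i$ adds a hidden bit $\mathsf{flip}(w,c,t,i)$ to $z$ modulo $2$. The only reward is the value of $z$ after the last action.

**Policies.** For $\iota=(w,\theta)$ with $\theta\in\{0,\dots,k-1\}^r$, the policy $\pi_\iota$ plays the next bit of $w$ at each proper prefix of $w$. It plays $\theta_t$ at the stage-$t$ states $(w,\cdot,\cdot)$, and $0$ elsewhere.

Its petals are these $a+2rD'\le D$ states. The core consists of the open-loop policies with at most one nonzero action, of which there are at most $K$. For any hidden bits,
$$\Gamma\le1+4\varepsilon(2^a+2r2^a)\le\bar\Gamma.$$

**Priors.** Under $\mathbb P_0$ the hidden bits are independent and uniform. Under $\mathbb P_\iota$ they are conditioned on $\bigoplus_t\mathsf{flip}(w,c,t,\theta_t)=1$ for every $c$.

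Under $\mathbb P_\iota$, the policy $\pi_\iota$ has value $4\varepsilon$. The value of any other member of $\Pi$ is $4\varepsilon$ times an average of $D'$ independent fair bits. By Hoeffding's inequality, $\pi_\iota$ is the only $\varepsilon$-optimal member with probability at least $1-|\Pi|e^{-D'/8}=1-o(1)$.

**Indistinguishability.** Call $\iota$ *exposed* if, for some $c$, the interaction has used all $r$ bits $\mathsf{flip}(w,c,t,\theta_t)$. A transcript that does not expose $\iota$ has the same probability under $\mathbb P_0$ and $\mathbb P_\iota$.

Draw $\iota$ uniformly and work under $\mathbb P_0$. With $T\le n^{-\gamma}K\bar\Gamma D/\varepsilon^2$ episodes, the expected number that spell $w$ is $4\varepsilon T/2^a=o(kD')$. So with probability $1-o(1)$ at most $kD'/4$ episodes do so.

Among the first $\lfloor kD'/4\rfloor$ contexts drawn at $w$, none occurs more than $k/2$ times, except with probability $D'e^{-k/12}=o(1)$. When no context at $w$ is visited more than $k/2$ times, the fraction of vectors $\theta$ that are exposed is at most $D'2^{-r}\le1/n$. Finally, the learner outputs $\pi_\iota$ with probability $1/|\Pi|$.

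Hence some $\iota$ is neither exposed nor output with probability $1-o(1)$ under $\mathbb P_0$. The same then holds under $\mathbb P_\iota$, so the learner fails with probability $1-o(1)$ for some choice of hidden bits. ∎

## C Proofs for Section 5

### C.1 Poorly Estimated States Are Rarely Visited

**Lemma 4.** Consider $m$ independent paths of a finite Markov chain whose layer increases at every step. Give each visit an independent geometric mark on $\{1,2,\dots\}$ with mean $k\ge1$. Let $N(s)$ be the number of visits to $s$, let $U(s)$ be the sum of their marks, and let $d(s)$ be the probability that one path visits $s$. If one path visits a fixed set $B$ with probability $\rho$, then
$$\mathbb P\big[U(s)\ge4km\,d(s)\ \ \forall s\in B\big]\le e^{-m\rho},\qquad\mathbb P\big[N(s)\le m\,d(s)/4\ \ \forall s\in B\big]\le e^{-m\rho/4}.$$

*Proof.* For $s\in B$, let $f(s)$ be the probability that the chain started at $s$ makes no later visit to $B$. Set $f=0$ outside $B$. Splitting on the last visit to $B$ gives $\sum_sd(s)f(s)=\rho$.

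Let $\rho_s$ be the probability of visiting $B$ from $s$, counting $s$ itself. Write $\mathsf g_{s'}$ for the mark at $s'$. We claim that a path started at $s$ satisfies
$$\mathbb E_s\exp\Big(\sum_{s'\in\text{path}}\frac{f(s')\,\mathsf g_{s'}}{2k}\Big)\le1+\rho_s,\qquad\mathbb E_s\exp\Big(-\sum_{s'\in\text{path}}f(s')\Big)\le1-\frac{\rho_s}2 .$$

We use backward induction on the layer. If $s\notin B$, average the hypothesis over the next state. If $s\in B$, then $\rho_s=1$, and a later visit to $B$ has probability $1-f$, where $f=f(s)$. For $0\le t<1/k$,
$$\mathbb Ee^{t\mathsf g}=\frac{1/k}{e^{-t}-1+1/k}\le\frac1{1-kt}.$$
So the first expectation is at most $(2-f)/(1-f/2)=2$. The second is at most $e^{-f}(1+f)/2\le1/2$. This proves the claim.

By independence of the paths,
$$\mathbb E\exp\Big(\sum_s\frac{f(s)U(s)}{2k}\Big)\le e^{m\rho},\qquad\mathbb E\exp\Big(-\sum_sf(s)N(s)\Big)\le e^{-m\rho/2}.$$
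On the first event of the lemma, the first exponent is at least $2m\rho$. On the second event, the second exponent is at least $-m\rho/4$. Markov's inequality finishes the proof. ∎

### C.2 The Occupancy Phase

For $X\subseteq\mathcal S_\pi^+$, stop the petal chain of $\pi$ when it first arrives in $X$. Let $d_X^\pi(s)$ and $\mathsf{hit}_X^\pi(B)$ be the probabilities that the stopped chain visits $s$ and $B$.

**Lemma 5.** With probability at least $1-6Z|\Pi|e^{-\Lambda}$, the following hold.

(a) The phase lasts at most $10K\Gamma m/u$ episodes. If $\rho_t=\mathsf{hit}^\pi(X_\pi)$ for the policy and blocked set used in episode $t$, then $\sum_t\rho_t\le20K\Gamma m$.

(b) For all $\pi$ and all $B\subseteq\mathcal S_\pi^+$,
$$\widehat{\mathsf{hit}}{}^\pi(B)\le2\,\mathsf{hit}^\pi(B)+u,\qquad \mathsf{hit}^\pi(B)\le2\,\widehat{\mathsf{hit}}{}^\pi(B)+14u .$$

(c) Each $\pi$ has a set $B_\pi^+$ with $\mathsf{hit}^\pi(B_\pi^+)\le u$ such that $x^\pi(s)\le4d^\pi(s)$ on $\mathcal S_\pi^+\setminus B_\pi^+$.

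(d) Each $\pi$ has a set $B_\pi^-$ with $\mathsf{hit}^\pi(B_\pi^-)\le16u$ such that $d^\pi_{B_\pi^-}(s)\le4x^\pi(s)$ on $\mathcal S_\pi^+\setminus B_\pi^-$.

*Proof.* **Ideal replays.** By the Markov property, we may draw in advance an infinite i.i.d. sequence of probes at each state. These sequences are independent of one another and of the transitions that precede probes. The algorithm reveals prefixes of them.

For fixed $(\pi,X)$, run Replay on the infinite sequences, stopping tokens when they arrive in $X$. The tokens that reach a state are determined by the sequences at earlier layers. So by (3), the token paths are $m$ independent copies of the stopped chain. Each move consumes an independent geometric number of probes with mean $K$.

Let $N_X^\pi(s)$ count the tokens that arrive at $s$. Let $U^\pi(s)$ count the probes consumed at $s$ when $X=\emptyset$. By induction on the layer, the run with $X$ uses a prefix of the probes used by the run with $\emptyset$. Hence $N_X^\pi\le N_\emptyset^\pi$.

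At every time, the actual Replay$(\pi)$ coincides with the ideal run for $X=X_\pi$. In particular,
$$|\mathcal D_s|<U^\pi(s)\qquad\text{for every }s\in X_\pi.\tag{5}$$

**A good event.** Define three subsets of $\mathcal S_\pi^+$:
$$O_\pi=\{U^\pi>4Km\,d^\pi\},\qquad B_\pi^+=\{N_\emptyset^\pi>4m\,d^\pi\},\qquad L_{\pi,X}=\{N_X^\pi<m\,d_X^\pi/4\}.$$
Let $\widehat\rho$ denote the fraction of tokens in the ideal run $(\pi,X)$ that visit $B$.

Apply Lemma 4 and Lemma 10 to every triple $(\pi,X,B)$, using $mu\ge\Lambda$. There are at most $4^{D+1}|\Pi|\le Z|\Pi|$ triples. So with probability at least $1-5Z|\Pi|e^{-\Lambda}$, all triples satisfy
$$\mathsf{hit}^\pi(O_\pi)\le u,\qquad\mathsf{hit}^\pi(B_\pi^+)\le u,\qquad\mathsf{hit}_X^\pi(L_{\pi,X})\le4u,\tag{6}$$
$$\widehat\rho\le2\,\mathsf{hit}_X^\pi(B)+u,\qquad\mathsf{hit}_X^\pi(B)\le2\widehat\rho+2u.\tag{7}$$
For example, a fixed $B$ with $\mathsf{hit}^\pi(B)>u$ equals $O_\pi$ with probability at most $e^{-\Lambda}$. From now on, condition on probe sequences that satisfy (6) and (7).

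**Part (a).** If $\pi$ is run in episode $t$, then more than a $5u$ fraction of its tokens visit $X_\pi$. Since $\mathsf{hit}^\pi_X(X)=\mathsf{hit}^\pi(X)$, (7) gives $\rho_t>2u$.

Let $Y_t$ indicate that this episode takes a probe at a state outside $O_\pi$. Given the past, $Y_t=1$ with probability at least $\rho_t-u\ge\rho_t/2$.

By (5), such a probe occupies a position in $\mathcal D_s$ that is at most $U^\pi(s)\le4Km\,d^{\max}(s)$. Therefore $\sum_tY_t\le4K\Gamma m$.

We also have $\mathbb E[e^{-Y_t}\mid\text{past}]\le e^{-\rho_t/4}$. By Lemma 9, except with probability $e^{-\Lambda}$,
$$\tfrac14\sum_t\rho_t\le\sum_tY_t+\Lambda\le5K\Gamma m .$$
Together with $\rho_t>2u$, this proves (a).

**Parts (b) to (d).** At termination, (7) gives $\mathsf{hit}^\pi(X_\pi)\le12u$. Part (b) follows from (7) and
$$\mathsf{hit}_X^\pi(B)\le\mathsf{hit}^\pi(B)\le\mathsf{hit}_X^\pi(B)+\mathsf{hit}^\pi(X).$$
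Part (c) follows from (6) and $x^\pi\le N_\emptyset^\pi/m$.

For (d), take $B_\pi^-=X_\pi\cup L_{\pi,X_\pi}$. Its hitting probability is at most $12u+4u$. Outside it, $d^\pi_{B_\pi^-}\le d^\pi_{X_\pi}\le4x^\pi$. ∎

### C.3 The Evaluation Phase

Condition on an outcome of the first phase that satisfies Lemma 5. Almost surely, tokens move only along segments of positive probability, so $d^\pi(s)>0$ at every active state.

Define the *true deficit*
$$\Delta^\pi(s)=\sum_{\sigma\in\Sigma_\pi(s)}p(\sigma)\,b^\pi(\sigma).$$

A *test function* for $\pi$ is either $g\equiv1$ or $g(r,s')=r+v(s')$, where $v:\mathcal S_\pi\to\{0,1/G,\dots,1\}$ and $v(s_\bot)=0$. Let $\bar g(\sigma)\in[0,2]$ be its mean given that $\sigma$ occurs. For each initially active $s$, define
$$M_g^\pi(s)=\sum_{(c,r,s')\text{ at }(\pi,s)}c\,g(r,s')-\sum_{\sigma\in\Sigma_\pi(s)}p(\sigma)\big(x^\pi(s)-b^\pi(\sigma)\big)\bar g(\sigma).$$
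In particular, $M_1^\pi=\Delta^\pi-\widehat\Delta^\pi$.

While $\pi$ is pending at level $j$,
$$\sum_{s\in A_\pi}\widehat\Delta^\pi(s)\le2\eta_j-z^\pi .\tag{8}$$
Indeed, the sum is at most $\eta_{j-1}=2\eta_j$ when the level starts. For $j=1$ this is because $\eta_0\ge D+1$, and for $j>1$ it is guaranteed by step 1 of the previous level. Since then, the sum has decreased by exactly $z^\pi$.

**Lemma 6 (Concentration).** Let $\xi=8uJ=\eta_J/2$. With probability at least $1-Z|\Pi|e^{-\Lambda}$, after every episode and for every $\pi$ and $g$,
$$\sum_s|M_g^\pi(s)|\le\xi .$$

*Proof.* Fix $\pi$, $g$ and signs $\zeta(s)\in\{\pm1\}$. List in time order the visits to $A_\pi$ made while $\pi$ is pending. The record produced by one visit, if any, is determined by the time of the next visit to $\mathcal S_\pi\cup\{s_\bot\}$.

Consider a visit to $s$ at level $j$, in an episode that runs $\pi'$. The charges $c(\sigma)$ are already determined; set $c(\sigma)=0$ if $\sigma$ disagrees with $\pi'$. A segment that agrees with $\pi'$ occurs with probability $p(\sigma)$.

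Let $Y=c\,g(r,s')$ if the visit produces a record, and $Y=0$ otherwise. Conditionally on the past,
$$0\le Y\le\frac2m,\qquad\mathbb EY=\sum_\sigma p(\sigma)c(\sigma)\bar g(\sigma),\qquad\mathbb EY^2\le4\alpha_j\sum_\sigma p(\sigma)c(\sigma).$$
The visit changes $M_g^\pi(s)$ by $Y-\mathbb EY$. It decreases $\Delta^\pi(s)$ by $\sum_\sigma p(\sigma)c(\sigma)$.

Let $\lambda=m/2$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E\exp\big(\lambda\zeta(s)(Y-\mathbb EY)\big)\le\exp(\lambda^2\,\mathbb EY^2).$$
Let $F_j$ be the total decrease of $\sum_s\Delta^\pi(s)$ so far during level $j$. Apply Lemma 9 and take a union bound over the at most $Z|\Pi|$ choices of $(\pi,g,\zeta)$. With the stated probability, at all times,
$$\sum_s|M_g^\pi(s)|\le4\lambda\sum_j\alpha_jF_j+\frac\Lambda\lambda\le2u\sum_j\frac{F_j}{\eta_j}+2u.\tag{9}$$

We show by induction that $F_j\le3\eta_j$. If this holds for the earlier levels, then the right side of (9) is at most $\xi$ when level $j$ starts. By (8), at that moment $\sum_{s\in A_\pi}\Delta^\pi(s)\le2\eta_j+\xi\le3\eta_j$. True deficits are nonnegative and only active ones change, so $F_j\le3\eta_j$.

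Hence the right side of (9) never exceeds $6uJ+2u\le\xi$. ∎

**Lemma 7 (Progress).** Consider the start of step 2 at level $j$. Suppose that $\sum_s|\Delta^\pi(s)-\widehat\Delta^\pi(s)|\le\xi$ for every $\pi$. Let
$$\Psi=\sum_{\pi\text{ pending}}\exp(-mz^\pi/3),$$
and let $\Psi'$ be its value after the episode and the following step 1. Then
$$\mathbb E[\Psi'\mid\text{past}]\le\Big(1-\frac{u\eta_j}{768K\Gamma}\Big)\Psi .$$

*Proof.* Write $\eta=\eta_j$ and $\kappa=\eta/u\ge1$. Let $q$ be the sampling distribution of step 2. All budgets below take their values before the episode.

**Step 1: Discard a set that is rarely visited.** For a pending $\pi$, set $\psi^\pi(s)=\Delta^\pi(s)/(4d^\pi(s))$ on $A_\pi\setminus B_\pi^+$, and $\psi^\pi=0$ elsewhere. Let $\Phi^\pi(s)$ be the expected sum of $\psi^\pi$ along a path of $\pi$ from $s$, including $s$. By (8),
$$\Phi^\pi(s_\top)\le\tfrac14\sum_{s\in A_\pi}\Delta^\pi(s)\le\eta .$$

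Let $B'_\pi=\{s\in\mathcal S_\pi^+:\Phi^\pi(s)>\kappa\}$. Stopping at the first visit to $B'_\pi$ shows that $\kappa\,\mathsf{hit}^\pi(B'_\pi)\le\eta$, that is, $\mathsf{hit}^\pi(B'_\pi)\le u$. Lemma 5(b) and (c) then give $\widehat{\mathsf{hit}}{}^\pi(B_\pi^+\cup B'_\pi)\le5u$.

Put $A'_\pi=A_\pi\setminus(B_\pi^+\cup B'_\pi)$. The algorithm did not unmark $\pi$, so the observed deficit on $A'_\pi$ exceeds $\eta$. Therefore
$$\sum_{s\in A'_\pi}\Delta^\pi(s)\ge\eta-\xi\ge\eta/2.\tag{10}$$

**Step 2: The effect of running $\pi'$ on $\pi$.** Fix pending policies $\pi$ and $\pi'$, and run $\pi'$. For each visited $s\in A'_\pi\cap A'_{\pi'}$, let $\sigma'$ be the $\pi'$-segment that occurs from $s$. If $\sigma'$ has a prefix $\sigma\in\Sigma_\pi(s)$, possibly $\sigma'$ itself, we write $\sigma\preceq\sigma'$ and set
$$y_s=\frac{b^\pi(\sigma)}{x^\pi(s)}\cdot\frac{b^{\pi'}(\sigma')}{4d^{\pi'}(s)} .$$
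In all other cases set $y_s=0$. Let $Y=\sum_sy_s$.

Both factors lie in $[0,1]$, the second by Lemma 5(c). So $z^\pi$ increases by at least $\alpha_jY$.

The variable $y_s$ is known when $\sigma'$ ends. Given a visit to $s$, its mean is at most $\psi^{\pi'}(s)$. Condition on the path up to the end of $\sigma'$, and stop at the first visit to $A'_{\pi'}$ from then on. There $\Phi^{\pi'}\le\kappa$, so the later terms have conditional expected sum at most $\kappa$. Hence
$$\mathbb EY^2\le(1+2\kappa)\,\mathbb EY\le3\kappa\,\mathbb EY .$$
Using $m\alpha_j=1/\kappa$ and $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we get
$$\mathbb E\exp(-m\alpha_jY/3)\le1-\frac{\mathbb EY}{6\kappa}.\tag{11}$$

For $s\in A'_\pi\cap A'_{\pi'}$, define
$$I_s(\pi,\pi')=\sum_{\substack{\sigma\in\Sigma_\pi(s),\ \sigma'\in\Sigma_{\pi'}(s)\\ \sigma\preceq\sigma'}}p(\sigma')\,b^\pi(\sigma)\,b^{\pi'}(\sigma'),$$
and let $I_s(\pi,\pi')=0$ for other $s$. On $A'_\pi$ we have $x^\pi\le4d^{\max}$. Summing over the states with $d^{\max}(s)>0$ gives
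$$\mathbb EY\ge\sum_s\frac{I_s(\pi,\pi')}{16\,d^{\max}(s)}.\tag{12}$$

**Step 3: Symmetry.** Fix $s$ and, for the analysis only, draw a probe at $s$. Let $W^\pi=b^\pi(\sigma)$ if $s\in A'_\pi$ and $\pi$ accepts the probe with segment $\sigma$. Otherwise let $W^\pi=0$. Put
$$\bar\Delta(s)=\sum_\pi q(\pi)\,\Delta^\pi(s)\,\mathbf 1\{s\in A'_\pi\}.$$
By (3), $\sum_\pi q(\pi)W^\pi$ has mean $\bar\Delta(s)/K$.

If two policies accept the same probe, their segments are prefixes of one path, so one segment is a prefix of the other. Apply Jensen's inequality, and then apply (3) to the longer segment:
$$\frac{\bar\Delta(s)^2}{K^2}\le\sum_{\pi,\pi'}q(\pi)q(\pi')\,\mathbb E[W^\pi W^{\pi'}]\le\frac2K\sum_{\pi,\pi'}q(\pi)q(\pi')\,I_s(\pi,\pi').$$
Combining this with (12), the Cauchy–Schwarz inequality and (10),
$$\sum_{\pi,\pi'}q(\pi)q(\pi')\,\mathbb EY\ge\frac1{32K}\sum_s\frac{\bar\Delta(s)^2}{d^{\max}(s)}\ge\frac{\big(\sum_s\bar\Delta(s)\big)^2}{32K\Gamma}\ge\frac{\eta^2}{128K\Gamma}.$$

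Unmarking policies can only decrease $\Psi$. So $\mathbb E\Psi'/\Psi$ is at most the average of (11) over independent $\pi,\pi'\sim q$, which proves the lemma. ∎

**Lemma 8 (Accuracy).** If the conclusions of Lemmas 5 and 6 hold and the algorithm stops, then $|\widehat V^\pi-V^\pi|\le\varepsilon$ for all $\pi$.

*Proof.* Fix $\pi$ and its final active set $A_\pi$. No token visits an initially inactive state, and each level removes a set with $\widehat{\mathsf{hit}}{}^\pi\le5u$. Let $B=B_\pi^-\cup(\mathcal S_\pi^+\setminus A_\pi)$. By Lemma 5(b) and (d),
$$\mathsf{hit}^\pi(B)\le30u+10uJ .$$

Because of the rounding, $g(r,s')=r+\widehat V^\pi(s')$ is a test function. Let $\mathrm{err}(s)=|\widehat V^\pi(s)-V^\pi(s)|$. At every state that $\pi$ can reach, $V^\pi(s)\in[0,1]$. So $\mathrm{err}(s)\le1$ there, and truncation at $1$ does not increase the error.

For $s\in A_\pi$, the definition of $M_g^\pi$ and the Bellman equation over segments give
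$$\mathrm{err}(s)\le\frac1G+\frac{|M_g^\pi(s)|+2\Delta^\pi(s)}{x^\pi(s)}+\sum_{\sigma\in\Sigma_\pi(s)}p(\sigma)\,\mathrm{err}(\mathrm{end}(\sigma)).$$

Unroll this inequality from $s_\top$ until the chain reaches $B$ or $s_\bot$. Outside $B$ we have $d_B^\pi\le4x^\pi$, by Lemma 5(d). The last level ensures $\sum_{s\in A_\pi}\Delta^\pi(s)\le\eta_J+\xi$. Therefore
$$\mathrm{err}(s_\top)\le\mathsf{hit}^\pi(B)+\frac{D+1}G+4\big(\xi+2(\eta_J+\xi)\big)\le31u+234uJ<320uJ=\varepsilon .\qquad∎$$

### C.4 Proof of Theorem 3

Fix a level $j$ and let $n_0=\lceil1024K\Gamma m/u\rceil$. Initially $\Psi\le|\Pi|$. Set $\Psi$ to zero from the first time the conclusion of Lemma 6 fails. By Lemma 7, after $n_0$ episodes,
$$\mathbb E\Psi\le|\Pi|\,e^{-4m\eta_j/3}.$$

A policy that is still pending failed the test in step 1 with $B=\emptyset$. By (8) it has $z^\pi<\eta_j$, so it contributes at least $e^{-m\eta_j/3}$ to $\Psi$. By Markov's inequality, the probability that the conclusion of Lemma 6 holds and the level exceeds $n_0$ episodes is at most
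$$|\Pi|e^{-m\eta_j}\le|\Pi|e^{-\Lambda}.$$

The total failure probability is at most $(7Z+J)|\Pi|e^{-\Lambda}\le\delta$. Outside the failure event, Lemma 8 gives the stated accuracy, and the number of episodes is at most
$$\frac{10K\Gamma m}u+Jn_0=O\Big(\frac{K\Gamma J^3\Lambda}{\varepsilon^2}\Big).$$
Finally, $\Lambda=O\big((D+1)J+\log(|\Pi|/\delta)\big)$, and Lemma 1 gives the second form of the bound. ∎

### C.5 Proof of Theorem 4

Let $Q_0=K\bar\Gamma\big(D+1+\ln(|\Pi|/\delta)\big)$. If $T\le Q_0$, the claim is trivial. Otherwise let $I=\lceil\frac12\log_2(T/Q_0)\rceil$ and $\Pi_1=\Pi$.

In epoch $i=1,\dots,I$, run REFILL afresh on $\Pi_i$ with accuracy $\varepsilon_i=2^{-i}$ and failure probability $\delta/I$. Let $\Pi_{i+1}$ consist of the policies whose estimate is within $2\varepsilon_i$ of the largest one. After epoch $I$, play any member of $\Pi_{I+1}$. Stop after $T$ episodes in total.

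Every subclass of $\Pi$ is a $(K,D)$-sunflower with petal mass at most $\Gamma$. So with probability at least $1-\delta$, every epoch satisfies the conclusions of Theorem 3 and Lemma 5(a). On this event a best policy is never eliminated, and every member of $\Pi_i$ is $8\varepsilon_i$-optimal. Moreover, for some $Q=\widetilde O(Q_0)$, epoch $i$ has at most $Q/\varepsilon_i^2$ episodes and satisfies $\sum_t\rho_t\le Q/\varepsilon_i$.

An evaluation episode runs a member of $\Pi_i$, so its regret is at most $8\varepsilon_i$. An occupancy episode departs from a member of $\Pi_i$ with probability at most $\rho_t$, so its regret is at most $8\varepsilon_i+\rho_t$. Summing over episodes,
$$\mathrm{Reg}(T)\le\sum_{i=1}^I\frac{9Q}{\varepsilon_i}+4\varepsilon_IT\le18Q\,2^I+4T\,2^{-I}=\widetilde O\big(\sqrt{Q_0T}\big).\qquad∎$$

## D Technical Tools

**Lemma 9 (Ville's inequality).** If $(W_t)$ is a nonnegative supermartingale with $W_0=1$, then $\mathbb P[\sup_tW_t\ge e^\Lambda]\le e^{-\Lambda}$.

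**Lemma 10 (Binomial tails).** If $Y$ is binomial with mean $\mu$, then each of the events $Y>2\mu+\Lambda$ and $Y<\mu/2-\Lambda$ has probability at most $e^{-\Lambda}$.

*Proof.* Apply Markov's inequality, using $\mathbb Ee^Y\le e^{2\mu}$ and $\mathbb Ee^{-Y}\le e^{-\mu/2}$. ∎
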